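# The Sharp Regularization Threshold of Rounded Fused-Lasso Deconvolution for Estimating Room Occupancies

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the rounded fused-lasso estimator of a bounded, nonnegative, integer signal from $N$ filtered samples in white Gaussian noise of variance $\sigma^2$. The filter is a fixed, known finite impulse response with nonzero first coefficient and nonzero static gain. Ebadat *et al.* proved that a constant signal is estimated as constant when the regularization parameter $\lambda$ exceeds a bound of order $N$. We show that the true threshold is $(\sigma^2/2)\log N+O(1)$ for every such filter. We give a finite-sample bound on the probability of recovering all level crossings of an arbitrary pattern. For patterns with a bounded number of changes, we determine this probability up to an error that vanishes uniformly in $\lambda$: it is a Gumbel factor times one Gaussian factor for each local extremum. For a single one-person visit at an unknown time, away from the ends of the window, the suitably tuned estimator is asymptotically minimax among all estimators that are consistent on an empty room.**

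***Note to Practitioners*—Too little regularization makes an occupancy estimator invent visitors, and too much makes it overlook real ones. If the room model is exact and the window is long, the boundary depends to first order only on the noise variance and the window length. The shortest detectable visit depends in addition on the static gain of the room.**

***Index Terms*—Deconvolution, extreme values, fused lasso, occupancy estimation.**

## I. Introduction

### A. Motivations and Objective

Ebadat, Bottegal, Varagnolo, Wahlberg, and Johansson [1] reconstruct room occupancy from CO₂ measurements by solving a fused-lasso [2] deconvolution problem and rounding its solution. Their main guarantee [1, Prop. 4] is a lower bound on $\lambda$ under which a constant occupancy is estimated as constant with a prescribed probability. A companion result [1, Prop. 5] gives a condition under which a unit change is missed, when the first estimate is fixed to its true value.

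Both conditions are only sufficient, and both require $\lambda$ to be of order $N$ when the static gain is nonzero. Neither says when a varying occupancy is recovered. Our objective is to compute the probability of recovery itself.

### B. Related Work

The available theory divides into results for *direct* and for *filtered* observations.

For direct observations, the smallest $\lambda$ that makes the unrounded estimate of a constant signal constant has order $\sqrt N$ and a Brownian bridge limit [3]. Change point recovery is studied in [4] and [5]. The closest works are the elementwise bounds of Zhang and Chatterjee [6] and the min–max formula of Chatterjee [7]. Limit laws at a fixed point appear in [8] and [9]. For direct observations, the level sets of the estimate also solve separate binary problems [10]. Together with the classical limit law for the largest rise of a random walk [11], this yields a logarithmic threshold for constant signals. We claim no novelty for that special case.

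The min–max formula and the level set decomposition need a separable loss, which a filter destroys. For filtered observations, [12] gives deterministic conditions for recovering bar codes, while [13] and [14] give rates for other jump estimators. We are not aware of a sharp threshold, or of a limit law for the recovery probability, for the fused lasso with a nontrivial filter.

We borrow several techniques. Summing the optimality conditions over a level interval is the basic step of [6] and [7]. Our probabilistic analysis uses a likelihood ratio change of measure, as in [15], and Poisson approximation [16]. The detection boundary $\sqrt{2\log N}$ and the truncated second moment method behind Section V are classical [17], [18].

### C. Statement of Contributions

Under the assumptions of Section II, we prove:

1. a finite-sample recovery guarantee for any number of changes, which lowers the sufficient value of $\lambda$ in [1, Prop. 4] from order $N$ to $(\sigma^2/2)\log N+O(1)$;
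2. an asymptotically exact formula for the recovery probability when the number of changes is bounded, which shows that this threshold is also necessary;
3. the asymptotic optimality of the estimator for a single visit.

The filter may have coefficients of both signs and zeros on or outside the unit circle. The nonnegativity constraint and the rounding are both part of the analysis.

### D. Structure of the Manuscript

Section II defines the model and the notion of recovery. Section III relates the estimator to sums of the noise over intervals. Section IV states the main results, Section V treats optimality, and Section VI concludes. All proofs are in the Appendix.

## II. Problem Definition and Methodology

As in [1, Eq. (43)], the data are
$$
c=Go+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\sigma^2\mathrm{Id}_N).
$$
The pattern $o$ belongs to $\{0,\dots,\bar o\}^N$, where $\bar o$ is the capacity of the room. The known matrix $G$ has entries $G_{ij}=g_{i-j+1}$, with $g_k=0$ unless $1\le k\le p$. We assume throughout that
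$$
g_1\ne0,\qquad \gamma:=g_1+\dots+g_p\neq0 .
$$
With $(\Delta x)_i=x_{i+1}-x_i$ and $\lambda>0$, the estimator is
$$
\hat x=\arg\min_{x\in\mathbb R_+^N}\ \tfrac12\|c-Gx\|^2+\lambda\|\Delta x\|_1,\qquad \hat o_i=\lfloor \hat x_i+\tfrac12\rfloor . \tag{1}
$$
The factor $\frac12$ follows [1, Eq. (36)], so the parameter in [1, Eq. (19)] equals $2\lambda$. The estimator does not use $\bar o$.

For an integer interval $J=[a,b]\subseteq[1,N]$, let $1_J$ be its indicator vector. Let $m_J=\mathbb 1\{a>1\}+\mathbb 1\{b<N\}$ be the number of samples adjacent to $J$. A *run* of a set is a maximal interval contained in it. A *peak* of a sequence is a maximal interval of constancy whose adjacent values are all lower. *Valleys* are defined symmetrically, and both are called *extrema*.

- A peak of $\hat o$ is *spurious* if $\hat o>o$ throughout it. A valley of $\hat o$ is spurious if $\hat o<o$ throughout it.
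- A peak of $o$ is *missed* if $\hat o<o$ throughout it. A valley of $o$ is missed if $\hat o>o$ throughout it.

The *recovery event* $\mathcal R$ is that no extremum is spurious or missed. For constant $o$, it is the event $\hat o=o$.

To interpret $\mathcal R$ in general, fix an integer $\ell\ge1$ and consider the binary sequences $\mathbb 1\{o\ge \ell\}$ and $\mathbb 1\{\hat o\ge \ell\}$. If they disagreed on a whole run of zeros or ones of either sequence, that run would contain a spurious or missed extremum. On $\mathcal R$, their points of agreement therefore meet every run of both. Hence $o$ and $\hat o$ have the same sequence of upward and downward crossings of each level. In particular, they have the same number of arrivals and of departures, and $\hat o\le\bar o$.

A *mismatch* is a run of $\{\hat o\ge \ell>o\}$ or of $\{o\ge \ell>\hat o\}$, for some $\ell$. On $\mathcal R$, it is the intersection of two runs, neither of which contains the other. It thus extends from a true crossing to an estimated one, and it contains neither $1$ nor $N$. The *timing error* $D$ is the greatest length of a mismatch, with $D=0$ if there is none.

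## III. Deconvolution and Interval Statistics

Put $A=G^TG$ and $h=\hat x-o$, and define
$$
S_J=\langle G1_J,\varepsilon\rangle,\qquad v_J=\|G1_J\|^2,\qquad \rho_J=\langle G1_J,\varepsilon-Gh\rangle,
$$
$$
B=2\Big(|\gamma|+\sum_j|g_j|\Big)\sum_j(j-1)|g_j|,\qquad \kappa=B(\bar o+1).
$$
Let $n_J^\uparrow$ and $n_J^\downarrow$ count the ends of $J$ at which $\hat x$ strictly increases and strictly decreases, respectively, on leaving $J$.

The first lemma says that, on an interval, the filter acts as its static gain up to a bounded term.

*Lemma 1:* Every interval $J$ satisfies
$$
\|(A-\gamma^2\mathrm{Id})1_J\|_1\le B. \tag{2}
$$
Consequently $|v_J-\gamma^2|J||\le B$, and
$$
\Big|S_J-\rho_J-\gamma^2\sum_{i\in J}h_i\Big|\le B\|h\|_\infty . \tag{3}
$$
Moreover,
$$
\rho_J\le\lambda(m_J-2n_J^\uparrow)\ \text{ always},\qquad \rho_J\ge\lambda(2n_J^\downarrow-m_J)\ \text{ if }\hat x>0\text{ on }J. \tag{4}
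$$

To use (3), we need a bound on $\|h\|_\infty$ that does not grow with $N$.

*Lemma 2:* For $t>0$, we have $\|h\|_\infty\le\bar o+t$ on the event
$$
\Omega_t=\big\{|S_J|<m_J\lambda+t\gamma^2|J|-B(\bar o+t)\ \text{ for all intervals }J\big\}.
$$

## IV. Characterization of the Occupancy Estimator

Let $\Phi$ be the standard normal distribution function and $Q=1-\Phi$. Let $\mathcal P(o)$ be the set of extrema of $o$. Our first result holds for every window length.

*Theorem 3:* Let $o$ have at most $K$ changes. Set $C_0=(1+8\sigma^2/\gamma^2)e^{\kappa/\sigma^2}$ and
$$
\pi_N=C_0\Big(Ne^{-2\lambda/\sigma^2}+2e^{-\lambda/\sigma^2}+2e^{-\gamma^2N/(8\sigma^2)}\Big).
$$
A spurious extremum occurs with probability at most $\pi_N$, and
$$
\Pr(\mathcal R^c)\le\pi_N+\sum_{P\in\mathcal P(o)}Q\left(\frac{\gamma^2|P|/2-m_P\lambda-\kappa}{\sigma\sqrt{v_P}}\right). \tag{5}
$$
For every integer $d\ge0$,
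$$
\Pr(\mathcal R,\ D>d)\le 2KC_0\,e^{-\gamma^2d/(8\sigma^2)} . \tag{6}
$$

Only extrema enter (5), so the intermediate steps of a staircase need no minimum duration.

The next result gives the exact asymptotic probability. Let $N_+$ be the number of samples with $o_i\ge1$, and put
$$
u_P=\frac{\gamma^2|P|/2-m_P\lambda}{\sigma|\gamma|\sqrt{|P|}} .
$$

*Theorem 4:* Fix $g$, $\sigma$, $\bar o$, and $K$. There is a constant $\theta\in(0,\infty)$, depending only on $g/\sigma$, such that
$$
\Pr(\mathcal R)=\exp\Big(-\theta\,(N+N_+)\,e^{-2\lambda/\sigma^2}\Big)\prod_{P\in\mathcal P(o)}\Phi(u_P)+o(1) \tag{7}
$$
as $N\to\infty$, uniformly over all $\lambda>0$ and all patterns with at most $K$ changes.

For the two kinds of pattern considered in [1], this gives the following.

*Corollary 5:* Fix $g$, $\sigma$, and $\bar o$, and let $N\to\infty$.

(a) Let $o$ be constant, and put $\beta=1$ if $o=0$ and $\beta=2$ otherwise. For fixed $\alpha\in(0,1)$, the infimum of the $\lambda$ for which $\hat o$ is constant with probability at least $\alpha$ is
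$$
\frac{\sigma^2}{2}\Big(\log N+\log(\beta\theta)-\log\log\frac1\alpha\Big)+o(1). \tag{8}
$$
The same holds for the event $\hat o=o$.

(b) Let $o$ consist of two segments $P_1,P_2$ separated by a unit change. If $\lambda-\frac{\sigma^2}{2}\log N\to\infty$, then $\hat o$ is constant with probability $1-\Phi(u_{P_1})\Phi(u_{P_2})+o(1)$.

*Remark 6:* The condition in [1, Prop. 4] is $\lambda^2>\sigma^2\chi_\alpha^{-1}(N)\max_j\|V_j\|^2$. Here $\chi_\alpha^{-1}(N)\sim N$ is a chi-square quantile, and $V_j$ is the $j$th column of $(\Delta G^{-1})^\dagger$. This column is the component of $G1_{[j+1,N]}$ orthogonal to $G1_{[1,N]}$, so (2) gives $\|V_j\|^2=\gamma^2j(N-j)/N+O(1)$. The condition therefore reads $\lambda>(1+o(1))\sigma|\gamma|N/2$.

The proof in [1] forces $\hat x$ itself to be constant. Even without a filter, that route cannot go below order $\sqrt N$ [3], so the rounding is essential for (8). Part (b) concerns estimator (1), and not the variant with a fixed first value used in [1, Prop. 5].

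## V. Optimal Choice of the Regularization Parameter

Formula (7) suggests taking $\lambda$ just above the threshold:
$$
\lambda=\tfrac{\sigma^2}{2}\log N+\omega_N,\qquad \omega_N\to\infty,\quad \omega_N=o(\sqrt{\log N}). \tag{9}
$$
For a single visit, no method improves on this choice asymptotically.

*Proposition 7:* Fix $g$ and $\sigma$, and let $L=L_N$ satisfy $|\gamma|\sqrt L/\sigma-\sqrt{2\log N}\to u\in\mathbb R$. Consider the patterns $1_J$ with $|J|=L$ and $J\subseteq[L+1,N-L]$.

(a) Under (9), estimator (1) returns $0$ with probability tending to one when $o=0$. Its recovery probability for $1_J$ tends to $\Phi(u)$, uniformly in $J$.

(b) Every estimator that returns $0$ with probability tending to one when $o=0$ satisfies $\limsup_N\min_J\Pr_{o=1_J}(\mathcal R)\le\Phi(u)$, even if it knows $L$.

## VI. Conclusion

For a fixed, known filter with $g_1\neq0$ and $\gamma\ne0$, the rounded fused lasso stops producing spurious extrema at $\lambda=(\sigma^2/2)\log N+O(1)$. Beyond its static gain, the filter enters the limit law (7) through the single constant $\theta$.

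We obtain $\theta$ as a limit of finite-dimensional Gaussian expectations, and not in closed form. The constant $C_0$ is explicit but can be very conservative for long impulse responses. Errors in the identified model are not covered and are a natural next step.

## Appendix

Dividing $c$ and $G$ by $\sigma$, and $\lambda$ by $\sigma^2$, leaves $\hat x$ unchanged. We therefore take $\sigma=1$.

### Proof of Lemma 1

Shifting $1_J$ by $j-1$ places changes it by at most $2(j-1)$ in $\ell_1$ norm. Hence $(G-\gamma\mathrm{Id})1_J$ and $(G^T-\gamma\mathrm{Id})1_J$ have $\ell_1$ norm at most $2\sum_j(j-1)|g_j|$. The identity
$$
A-\gamma^2\mathrm{Id}=G^T(G-\gamma\mathrm{Id})+\gamma(G^T-\gamma\mathrm{Id})
$$
gives (2). Then (3) follows from $S_J-\rho_J=\langle A1_J,h\rangle$.

The optimality conditions for (1) are $G^T(\varepsilon-Gh)=\Delta^Tz-\nu$. Here $|z_i|\le\lambda$, with $z_i=\lambda\operatorname{sign}(\Delta\hat x)_i$ at each jump, and $\nu\ge0$ vanishes where $\hat x>0$. Setting $z_0=z_N=0$ and summing over $J=[a,b]$ gives $\rho_J=z_{a-1}-z_b-\sum_{i\in J}\nu_i$. This proves (4). Integrality of $o$ was not used. ∎

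### Proof of Lemma 2

For $\tau\in[0,1]$, let $x(\tau)$ solve the minimization in (1) with data $\tau c$. The fit $Gx(\tau)$ is a proximal map of the data and $G$ is invertible, so $x(\tau)$ is continuous. Also $x(0)=0$.

Suppose that $\max_i\hat x_i\ge\bar o+t$. Then $\max_ix_i(\tau)=\bar o+t$ for some $\tau$. Let $J$ be a run on which this maximum is attained. The error $x(\tau)-\tau o$ is at least $t$ on $J$, and its sup norm is at most $\bar o+t$. Lemma 1, applied with signal $\tau o$ and noise $\tau\varepsilon$, gives
$$
\tau S_J\ge m_J\lambda+t\gamma^2|J|-B(\bar o+t).
$$
This is impossible on $\Omega_t$. So both $\hat x$ and $o$ have entries in $[0,\bar o+t]$. ∎

### Proof of Theorem 3

We *i)* bound a Gaussian series, *ii)* treat spurious and missed extrema, and *iii)* treat the timing error.

*i):* Let $(w_n)$ be a positive arithmetic progression with step $\gamma^2$. For $y\ge0$ and $t>0$,
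$$
\sum_nQ\Big(\frac{y+tw_n}{\sqrt{w_n}}\Big)\le\Big(\frac12+\frac1{2t^2\gamma^2}\Big)e^{-2ty}. \tag{10}
$$
Indeed, the left side is the expected number of times $w_n$ at which a Brownian motion with drift $-t$ is at least $y$. The motion reaches $y$ with probability $e^{-2ty}$. Given that it does, the strong Markov property bounds the expected count by $\sum_{j\ge0}Q(t|\gamma|\sqrt j)\le\frac12+\frac1{2t^2\gamma^2}$.

*ii):* From now on, let $w_n=\gamma^2n+B$, so that $v_J\le w_{|J|}$. The threshold in $\Omega_{1/2}$ equals $m_J\lambda-\kappa+w_{|J|}/2$. The Chernoff bound with parameter $\frac12$ gives
$$
\Pr\big(S_J\ge w_{|J|}/2-\kappa\big)\le e^{\kappa/2-\gamma^2|J|/8}. \tag{11}
$$
If $\lambda<\kappa$, then $\pi_N\ge1$. Otherwise, apply (10) with $t=\frac12$ to the intervals with $m_J=2$, once for each left end, and to the two families with $m_J=1$. Apply (11) to $J=[1,N]$. Counting both signs, we obtain $\Pr(\Omega_{1/2}^c)\le\pi_N$.

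On $\Omega_{1/2}$, Lemma 2 gives $\|h\|_\infty\le\bar o+\frac12$. On a spurious peak $J$ we have $h\ge\frac12$, and $\rho_J=m_J\lambda$ by (4). Then (3) contradicts $\Omega_{1/2}$. On a spurious valley we have $h<-\frac12$ and $\rho_J\le-m_J\lambda$, with the same contradiction.

Put $\varsigma_P=1$ for a peak $P$ of $o$ and $\varsigma_P=-1$ for a valley. If $P$ is missed, then $\varsigma_Ph\le-\frac12$ on $P$. Also $\varsigma_P\rho_P\le m_P\lambda$ by (4), since $\hat x>0$ on a missed valley. Thus, whenever $\|h\|_\infty\le\bar o+1$,
$$
P\text{ is missed}\ \Longrightarrow\ H_P:=\varsigma_PS_P+\gamma^2|P|/2-m_P\lambda\le\kappa. \tag{12}
$$
A union bound proves (5) for nonconstant $o$. For constant $o$, the absence of spurious extrema already gives $\hat o=o$.

*iii):* On $\mathcal R$ we have $\hat o\le\bar o$, so $\|h\|_\infty\le\bar o+\frac12$. Consider a mismatch $J$ with $\hat o\ge \ell>o$. It has $h\ge\frac12$, $m_J=2$, and $n_J^\downarrow\ge1$. Hence $\rho_J\ge0$, and (3) gives $S_J\ge w_{|J|}/2-\kappa$. The other type of mismatch gives the same bound for $-S_J$.

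A mismatch is adjacent to a true change. That change, the side, and the length determine both $J$ and the sign. Summing (11) over these at most $2K$ choices and over all lengths greater than $d$ gives (6). ∎

### Proof of Theorem 4

The proof has five parts: *i)* describe the intervals that can cause a spurious extremum; *ii)* approximate the estimator near such an interval by a local problem; *iii)* count these intervals; *iv)* treat the true extrema; *v)* combine the results.

It suffices to prove (7) along a subsequence of any given sequence of parameters and patterns. We may therefore assume that
$$
\lambda-\tfrac12\log N\to s\in[-\infty,\infty],\qquad (N+N_+)/N\to\beta,
$$
that the number of extrema is constant, and that each $u_P$ converges in $[-\infty,\infty]$.

In parts *i)–iii)*, $s$ is finite, so $Ne^{-2\lambda}\to e^{-2s}$. We use fixed integers $r>k\ge1$ and a fixed $\delta\in(0,\frac14)$, to be chosen later. The positive constants $C,C'$ depend only on $g,\bar o,K$, and $C_\delta$ may also depend on $\delta$. Terms $o(1)$ may depend on all fixed quantities, and $N$ is taken large.

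***i): Candidates.*** A *signed interval* is a vector $f=\varsigma1_I$ with $\varsigma=\pm1$ and $I=[a,b]$. Put
$$
X_f=\varsigma S_I-v_I/2,\qquad \kappa_1=B(\bar o+2)+1,\qquad \Lambda=\lfloor\lambda^2\rfloor .
$$
If $\|h\|_\infty\le\bar o+1$, Lemma 1 gives
$$
\Big|X_f-\varsigma\rho_I-\gamma^2\sum_{i\in I}(\varsigma h_i-\tfrac12)\Big|\le\kappa_1. \tag{13}
$$
We use the following terms.

- $f$ is a *candidate* if $X_f\ge m_I\lambda-5\kappa_1$.
- $f$ is *regular* if $\big||I|-4\lambda/\gamma^2\big|\le\lambda^{2/3}$, the interval $[a-\Lambda-1,b+\Lambda+1]$ lies in the window, and $o$ is constant on it.
- A regular $f$ is *admissible* if $\varsigma=1$ or $o\ge1$ on $I$.
- Two signed intervals are *neighbors* if their supports are at distance at most $\lambda$. They are *close* if they have the same sign and corresponding ends differ by at most $k$.
- The *margins* of $f$ are the $2p$ samples at distances $r+1,\dots,r+p$ from $I$.

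Let $\mathcal G$ be the event on which the following hold.

- (G1) $\Omega_1$ holds, and $|S_J|\le\lambda$ whenever $|J|\le2r$.
- (G2) Every candidate is regular and has $X_f\le2\lambda+\lambda^{1/4}$.
- (G3) Any two neighboring candidates are close.
- (G4) $|h|\le\delta$ on the margins of every candidate.

We claim that
$$
\Pr(\mathcal G^c)\le e^{-2s}\big(Ce^{-k/C'}+C_\delta e^{-\delta^2\gamma^2r/2}\big)+o(1). \tag{14}
$$

*Condition (G1).* By (10) with $t=1$, we have $\Pr(\Omega_1^c)\le C(Ne^{-4\lambda}+e^{-2\lambda})+o(1)=o(1)$. The $O(N)$ short intervals have bounded variances, so a union bound handles them.

*Condition (G2).* For $y\ge B$ and $w=w_{|I|}$,
$$
\Pr(X_f\ge y)\le Q\Big(\frac{y-B+w/2}{\sqrt w}\Big)\le e^{B-y}\exp\Big(-\frac{(y-B-w/2)^2}{2w}\Big). \tag{15}
$$
By (10), the expected number of candidates is at most $Ce^{-2s}+o(1)$. Those with $m_I\le1$, or with $X_f>2\lambda+\lambda^{1/4}$, contribute $o(1)$. By the last bound in (15), so do those with length outside the regular range. The remaining nonregular intervals have only $O(\lambda^2)$ possible left ends, and also contribute $o(1)$.

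*Condition (G3).* Let $f,f'$ be regular, with supports $I,I'$. Put $\bar v=(v_I+v_{I'})/2$ and $y=2\lambda-5\kappa_1$. By (2),
$$
\Gamma:=\|G(f-f')\|^2\ge\gamma^2\|f-f'\|^2-4B. \tag{16}
$$
The variable $(X_f+X_{f'})/2$ has mean $-\bar v/2$ and variance $\bar v-\Gamma/4$. When this variance is positive,
$$
\frac{(y+\bar v/2)^2}{\bar v-\Gamma/4}\ge\frac{(y+\bar v/2)^2}{\bar v}+\frac\Gamma{16}.
$$
Since $Q(x)e^{x^2/2}$ decreases for $x\ge0$,
$$
\Pr(X_f\ge y,\ X_{f'}\ge y)\le Q\Big(\frac{y+\bar v/2}{\sqrt{\bar v}}\Big)e^{-\Gamma/32}. \tag{17}
$$
This is trivial when the variance is zero.

There are $O(N\lambda^3)$ neighboring regular pairs, and the first factor in (17) is at most $e^{-y}$. Pairs with opposite signs or disjoint supports have $\Gamma\ge\lambda$, so they contribute $o(1)$.

For the other pairs, let $i,j$ be the shifts of the two ends, so that $\|f-f'\|^2=|i|+|j|$. The number $v_I-\gamma^2|I|$ is the same for all regular $I$. For fixed $a,i,j$, the values of $\bar v$ therefore lie in a progression with step $\gamma^2$, and (10) applies. Summing over $a$ and over $\max(|i|,|j|)>k$ gives
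$$
\mathbb E\,\#\{\text{pairs of regular candidates, neighboring but not close}\}\le Ce^{-2s}e^{-k/C'}+o(1). \tag{18}
$$

*Condition (G4).* Let $f$ be regular, and suppose that $\Omega_1$ holds and $|h_i|>\delta$ at a margin point $i$. Let $F$ be the block of $\Lambda$ samples adjacent to $I$ that contains $i$. Let $J$ be the run of $F\cap\{\operatorname{sign}(h_i)h>\delta\}$ containing $i$, and let $e_J$ be the number of ends it shares with $F$. By (3) and (4),
$$
|S_J|\ge2\lambda(1-e_J)+\delta\gamma^2|J|-\kappa_1. \tag{19}
$$

Now fix $J\subseteq F$ and condition on a value of $X_f$ in $[2\lambda-5\kappa_1,2\lambda+\lambda^{1/4}]$. Then $S_J$ is Gaussian with variance at most $w_{|J|}$. Its mean is $(X_f/v_I+\frac12)\langle Af,1_J\rangle$, which has modulus at most $2B$ by (2). By the Chernoff bound with parameter $\delta$, (19) has conditional probability at most
$$
C\exp\big(-2\delta\lambda(1-e_J)-\delta^2\gamma^2|J|/2\big).
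$$
We sum this over the intervals $J$ that contain a margin point.

- For $e_J=0$, there are at most $2pn$ intervals of length $n$, and the sum is $o(1)$.
- For $e_J=1$, there are at most four intervals of each length, and the length exceeds $r$. The sum is at most $C_\delta e^{-\delta^2\gamma^2r/2}$.
- For $e_J=2$, we have $|J|=\Lambda$, and the sum is $o(1)$.

Multiplying by the expected number of candidates completes the proof of (14).

***ii): A local problem.*** For regular $f=\varsigma1_{[a,b]}$, let $W=[a-r,b+r]$ and call $[a+k,b-k]$ the *core*. Let $\mathcal C$ be the convex set of vectors that vanish outside $W$, equal $\frac12$ on the core, are nondecreasing up to the core, and are nonincreasing after it. Define
$$
h^\circ=\arg\min_{x\in\mathcal C}\|\varsigma\varepsilon-Gx\|,\qquad T_f=\max_{J:\ \varsigma1_J\text{ close to }f}\langle G1_J,\varsigma\varepsilon-Gh^\circ\rangle .
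$$
We claim that on $\mathcal G$, every admissible $f$ with $X_f\ge2\lambda-\kappa_1$ satisfies
$$
\big|T_f-2\lambda-\gamma^2|I|(M-\tfrac12)\big|\le Ck\sqrt\delta+o(1),\qquad M:=\max_{i\in W}\varsigma h_i, \tag{20}
$$
with a deterministic $o(1)$.

Suppose first that $\varsigma=-1$. Then $o\ge1$ near $W$, so $\hat x>0$ on the margins. A run $J\subseteq W$ of $\{\hat x=0\}$ would have $h\le-1$ and $\rho_J\le-2\lambda$, which contradicts (3) and $\Omega_1$. So the constraint is inactive on $W$, and the argument below applies to $(-h,-\varepsilon)$. We may thus take $\varsigma=1$.

*Shape of $h$.* From (13) and $\rho_I\le2\lambda$, we get $\gamma^2|I|(M-\frac12)\ge-2\kappa_1$. In particular $M>\delta$. By (G4), the maximum is attained on a peak $J^*\subseteq W$ of $\hat x$, and $\rho_{J^*}=2\lambda$.

Since $|J^*|\le2|I|$, (13) shows that $1_{J^*}$ is a candidate. By (G3) it is close to $f$, so $J^*$ contains the core. By (G2) and (13),
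$$
M-\tfrac12=O(\lambda^{-3/4}).
$$
A valley $J\subseteq W$ of length at most $2r$ would have $\rho_J\le-2\lambda$, whereas (3) and (G1) give $|\rho_J|\le\lambda+O(1)$. So there is no such valley. Hence $h$ is nondecreasing from $a-r-1$ to $J^*$ and nonincreasing from $J^*$ to $b+r+1$. In particular $h\ge-\delta$ on $W$.

*Exchange of the upper layers.* Define
$$
U=(h-\delta)_+1_W,\qquad U^\circ=(h^\circ-\delta)_+,\qquad \mu=\frac{M-\delta}{1/2-\delta}=1+o(1),
$$
$$
\varphi=U-\mu U^\circ,\qquad \psi=(h-U)-(h^\circ-U^\circ).
$$
Then
$$
h-h^\circ=\varphi+(\mu-1)U^\circ+\psi. \tag{21}
$$
Both $\varphi$ and $\psi$ vanish on the core. The vector $\varphi$ has at most $2(r+k)$ nonzero entries, each of modulus at most one.

On $W$ and its margins, $o$ is constant, and $U$ and $h-U$ are nondecreasing functions of $h$. Therefore
$$
\|\Delta\hat x\|_1=\|\Delta(\hat x-U)\|_1+\|\Delta U\|_1 .
$$
Both $U$ and $\mu U^\circ$ have total variation $2(M-\delta)$. So $\hat x-\varphi=(\hat x-U)+\mu U^\circ$ has total variation at most that of $\hat x$. The direction $-\varphi$ is feasible, because $\hat x>0$ wherever $\varphi>0$. Optimality of $\hat x$ gives $\langle\varepsilon-Gh,G\varphi\rangle\ge0$.

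Also $h^\circ+\varphi/\mu=\min(h^\circ,\delta)+U/\mu$ belongs to $\mathcal C$. Optimality of $h^\circ$ gives $\langle\varepsilon-Gh^\circ,G\varphi\rangle\le0$. Subtracting,
$$
\langle A(h-h^\circ),\varphi\rangle\le0. \tag{22}
$$

Since $A_{ij}=0$ for $|i-j|\ge p$, we may set $\psi$ to zero outside $W$ and its margins in all the products below. On the remaining set, $\psi=\min(h,\delta)-\min(h^\circ,\delta)$. By the shape of $h$ and (G4), $\psi$ then has sup norm and total variation at most $C\delta$. Its level sets express it as a signed combination of interval indicators of total weight at most $C\delta$. Hence (2) gives $\|(A-\gamma^2\mathrm{Id})\psi\|_1\le C\delta$.

Entrywise $\psi\,(U-U^\circ)\ge0$, since both factors have the sign of $h-h^\circ$ or vanish. As $\psi$ vanishes on the core, it follows that $\langle\psi,\varphi\rangle\ge-o(1)$. Inserting (21) in (22) now yields
$$
\|G\varphi\|^2\le C\delta+o(1). \tag{23}
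$$
Note that $C$ does not depend on $r$.

*Proof of (20).* Let $1_J$ be close to $f$. The supports of $G1_J$ and $G\varphi$ share at most $2(2k+p)$ points. By (23) and (2),
$$
|\langle A1_J,\varphi\rangle|\le C\sqrt{k\delta}+o(1),\qquad |\langle A1_J,\psi\rangle|\le Ck\delta,
$$
$$
(\mu-1)\langle A1_J,U^\circ\rangle=\gamma^2|I|(M-\tfrac12)+o(1).
$$
Finally, $\langle G1_J,\varepsilon-Gh^\circ\rangle=\rho_J+\langle A1_J,h-h^\circ\rangle$, and $\rho_J\le2\lambda$ with equality at $J^*$. Maximizing over $J$ proves (20).

***iii): Counting.*** Fix $\eta\in(0,1)$. Choose $k$, then $\delta$, then $r$, so that the constants in (14), (18), and (20) satisfy
$$
Ce^{-k/C'}\le\eta,\qquad Ck\sqrt\delta\le\eta/2,\qquad C_\delta e^{-\delta^2\gamma^2r/2}\le\eta .
$$
These choices depend neither on $s$ nor on the patterns.

Let $Y_f$ be $T_f-X_f$ truncated to $[-\kappa_1,\kappa_1]$. Call $f$ an *anchor* if $X_f\ge X_{f'}$ for all $f'$ close to $f$. Let $Z^\pm$ count the admissible $f$ for which
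$$
E_f^\pm=\{f\text{ is an anchor and }X_f+Y_f\ge2\lambda\pm\eta\}
$$
occurs. Let $\mathcal S$ be the event that no extremum is spurious. We claim that, on $\mathcal G$,
$$
Z^-=0\ \Longrightarrow\ \mathcal S\ \Longrightarrow\ Z^+=0. \tag{24}
$$

Suppose that there is a spurious extremum. By (13) and (G2), it gives an admissible $f_0$ with $X_{f_0}\ge2\lambda-\kappa_1$. Among the candidates overlapping $f_0$, let $f$ maximize $X_f$. By (G2) and (G3), $f$ is admissible and close to $f_0$. It is an anchor, because every signed interval close to $f$ overlaps $f_0$. For this $f$ we have $M\ge\frac12$, so (20) gives $T_f\ge2\lambda-\eta$. Hence $X_f+Y_f\ge\min(T_f,X_f+\kappa_1)\ge2\lambda-\eta$, and $Z^-\ge1$.

Conversely, suppose that $E_f^+$ occurs. Then $X_f\ge2\lambda-\kappa_1$, and either $T_f\ge2\lambda+\eta$ or $X_f>2\lambda+\kappa_1$. By (20) or (13), respectively, $M>\frac12$. Since $\hat o=o$ on the margins, $W$ contains a spurious extremum. This proves (24).

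*The mean of $Z^\pm$.* Let $\xi$ list the entries of $\varsigma\varepsilon$ within distance $r+p$ of $a$ or of $b$. The free entries of $h^\circ$ are fixed functions of $\xi$, the same for all regular $f$. So is the indicator that $f$ is an anchor. The same holds for
$$
T_f-X_f=\max_J\Big[\langle G(1_J-1_I),\varsigma\varepsilon\rangle-\langle G1_J,Gh^\circ\rangle+\tfrac12\|G1_I\|^2\Big],
$$
because each sample between the two end zones contributes $-\gamma^2/2+\gamma^2/2=0$.

Let $\mathbb E_f$ and $\Pr_f$ refer to the law $\varepsilon\sim\mathcal N(Gf,\mathrm{Id})$, whose likelihood ratio to the original law is $e^{X_f}$. Under it, the distribution of $\xi$ does not depend on $f$. Also $X_f=X'+X''$, where $X'$ is a fixed function of $\xi$, and $X''$ is independent of $\xi$ with law $\mathcal N(\gamma^2n/2,\gamma^2n)$, $n=|I|-2(r+p+1)$. If $q_n$ is the density of $X''$, then
$$
\Pr(E_f^\pm)=e^{-2\lambda}\,\mathbb E_f\Big[\mathbb 1\{f\text{ is an anchor}\}\int_{\pm\eta-Y_f}^\infty e^{-y}q_n(2\lambda+y-X')\,dy\Big].
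$$
Over the regular lengths, the variances are $(4+o(1))\lambda$ and the means have spacing $\gamma^2/2$. The Riemann sum $\sum_nq_n(2\lambda+x)$ is therefore bounded uniformly in $x$, and tends to $2/\gamma^2$ for each fixed $x$.

There are $N+N_+-O(\lambda^2)$ choices of left end and sign for which all these lengths are admissible. The other choices contribute $o(1)$. Dominated convergence gives
$$
\mathbb EZ^\pm\to\beta\theta_\eta e^{-2s\mp\eta},\qquad \theta_\eta:=\frac2{\gamma^2}\,\mathbb E_f\big[e^{Y_f}\mathbb 1\{f\text{ is an anchor}\}\big].
$$

Šidák's inequality [19] states that $\Pr(|\zeta_j|\le y_j\text{ for all }j)\ge\prod_j\Pr(|\zeta_j|\le y_j)$ for a centered Gaussian vector $\zeta$. Since
$$
X_{f'}-X_f=\langle G(f'-f),\varepsilon-Gf\rangle-\tfrac12\|G(f'-f)\|^2,
$$
it gives
$$
\Pr\nolimits_f(f\text{ is an anchor})\ge\prod_{f'\ne f\text{ close to }f}\Big(1-2Q\big(\tfrac12\|G(f'-f)\|\big)\Big).
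$$
Each norm is at least $|g_1|$ and satisfies (16). The product is therefore bounded below uniformly in $k$. Since $|Y_f|\le\kappa_1$, the numbers $\theta_\eta$ lie in a compact subset of $(0,\infty)$. Fix, once and for all, a sequence $\eta\to0$ along which $\theta_\eta$ converges, and call the limit $\theta$.

*Poisson approximation.* We use [16, Thm. 1] in the following form. Suppose that each event $E_f$ of a finite family is independent of the collection of events indexed by its non-neighbors. Then the number $Z$ of events that occur satisfies $|\Pr(Z=0)-e^{-\mathbb EZ}|\le b_1+b_2$. Here $b_1$ sums $\Pr(E_f)\Pr(E_{f'})$ over ordered neighboring pairs, including $f=f'$, and $b_2$ sums $\Pr(E_f\cap E_{f'})$ over distinct ones.

The independence holds because $E_f^\pm$ involves only noise within distance $r+p$ of $I$. We have $b_1=O(N\lambda^3e^{-4\lambda})=o(1)$. Two distinct close anchors require $X_f=X_{f'}$, which has probability zero. Since $E_f^\pm$ makes $f$ a candidate, (18) bounds $b_2$. Thus
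$$
\limsup_N\Big|\Pr(Z^\pm=0)-\exp\big(-\beta\theta_\eta e^{-2s\mp\eta}\big)\Big|\le\eta e^{-2s}. \tag{25}
$$

***iv): True extrema.*** Let $s\in(-\infty,\infty]$, so that $\lambda\to\infty$ and $\Pr(\Omega_1)\to1$. With $H_P$ as in (12), let $\mathcal M=\bigcap_P\{H_P>0\}$. We show that
$$
\Pr(\mathcal R)=\Pr(\mathcal S\cap\mathcal M)+o(1),\qquad \Pr(\mathcal M)=\prod_P\Phi(u_P)+o(1). \tag{26}
$$
For constant $o$ this is immediate with either choice of $\varsigma_P$, because $\mathcal R=\mathcal S$ and $u_P\to\infty$. So assume that every $m_P\ge1$.

For each fixed $y$, we have $\Pr(|H_P|\le y)\to0$. Indeed, the variance of $H_P$ diverges if $|P|\to\infty$, and its mean tends to $-\infty$ if $|P|$ stays bounded. By (12), it follows that $\Pr((\mathcal S\cap\mathcal M)\setminus\mathcal R)\to0$.

Conversely, work on $\mathcal R\cap\{D\le d\}$. Let $P$ be a peak of height $\ell$, and let $J$ be the run of $\{\hat o\ge\ell\}$ that meets it. The symmetric difference of $J$ and $P$ consists of mismatches. So their ends differ by at most $d$, and $m_J=m_P$. We have $\rho_J=m_P\lambda$ and $\sum_Jh_i\ge-|P|/2$. Hence (3) gives
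$$
H_P\ge-\kappa-|S_J-S_P|.
$$
The same bound holds for a valley, using $\rho_J\le-m_P\lambda$.

For fixed $d$, the variable $S_J-S_P$ is one of at most $(2d+1)^2$ centered Gaussian variables of bounded variance. Therefore $\Pr(\mathcal R\cap\{D\le d\}\cap\mathcal M^c)\to0$. Letting $d\to\infty$ in (6) proves the first part of (26).

If $u_P\to\pm\infty$, then $\Pr(H_P>0)$ tends to one or zero, respectively. If $u_P$ has a finite limit, then $|P|$ has order $\lambda$ and $v_P\sim\gamma^2|P|$. Distinct extrema are disjoint, so (2) bounds the covariances of the $S_P$ by $B$ in modulus. The standardized variables with finite limits are thus asymptotically independent. This proves the second part of (26).

***v): Conclusion.*** Suppose that $s$ is finite. An $H_P$ with finite limit $u_P$ involves only noise within distance $O(\lambda)$ of a change. The counts $Z^\pm$ involve only noise at distance at least $\Lambda-r-p$ from every change. Hence
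$$
\Pr(Z^\pm=0,\ \mathcal M)=\Pr(Z^\pm=0)\Pr(\mathcal M)+o(1).
$$
Combining (14) and (24)–(26), and letting $\eta\to0$ along the fixed sequence, proves (7).

If $s=\infty$, then $\Pr(\mathcal S)\to1$ by Theorem 3, and (26) proves (7).

If $s=-\infty$, we must show that $\Pr(\mathcal R)\to0$. Fix $s'\in\mathbb R$, and construct $Z^+$ with $\lambda'=\frac12\log N+s'$ in place of $\lambda$. This count does not involve the estimator, so (25) holds with $s'$. If $Z^+\ge1$, some admissible $f=\varsigma1_I$ has $X_f\ge2\lambda'-\kappa_1>2\lambda+\kappa_1$.

On $\mathcal R\cap\{D\le\lambda'\}$, however, we have $\|h\|_\infty\le\bar o+\frac12$ and $\hat o=o$ on $I$. Then $|h|\le\frac12$ on $I$, and $\varsigma\rho_I\le2\lambda$ by admissibility and (4). So (13) gives $X_f\le2\lambda+\kappa_1$. Hence $Z^+=0$ on this event. By (6) and (25), after letting $\eta\to0$,
$$
\limsup_N\Pr(\mathcal R)\le\exp(-\beta\theta e^{-2s'}).
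$$
Now let $s'\to-\infty$.

Finally, (7) with $o=0$ determines $\theta$, so $\theta$ does not depend on $\bar o$ or $K$. ∎

### Proof of Corollary 5

(a) For the event $\hat o=o$, (8) follows from the uniformity in (7). Suppose that $\hat o$ is constant but differs from $o$. Then $h$ has one sign, $\min_i|h_i|\ge\frac12$, and $\|h\|_\infty\le3\min_i|h_i|$. For large $N$, Lemma 1 with $J=[1,N]$ gives $|S_J|\ge(\gamma^2N-3B)/2$. This has probability $o(1)$, uniformly in $\lambda$.

(b) By Theorem 3, with probability tending to one there is no spurious extremum. Then $\hat o$ takes only the two values of $o$. If $\hat o$ is constant, one segment is missed. Otherwise $\hat o$ has a peak and a valley. These are not spurious, so they meet the upper and the lower segment of $o$, respectively, and $\mathcal R$ holds. Now apply (7). ∎

### Proof of Proposition 7

(a) Under (9), the exponential factor in (7) tends to one. The peak $J$ has $u_J\to u$. The two valleys have $m_P=1$ and $|P|\ge L$, so $u_P\to\infty$ for both. The claim for $o=0$ also follows from (7).

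(b) Choose $n=\lfloor(N-2L)/(L+p)\rfloor$ of the intervals, $J_1,\dots,J_n$, with left ends spaced by $L+p$. The vectors $G1_{J_j}$ have disjoint supports and a common norm $a$. With $b=\sqrt{2\log n}$, we have $a-b\to u$.

Put $\zeta_j=\langle G1_{J_j},c\rangle/a$ and
$$
\Xi=\frac1n\sum_{j=1}^ne^{a\zeta_j-a^2/2}\,\mathbb 1\{\zeta_j\le b\}.
$$
When $o=0$, the $\zeta_j$ are independent standard normal variables. For large $N$,
$$
\mathbb E_0\Xi^2\le1+n^{-1}e^{a^2}Q(2a-b)\le1+e^{-(a-b)^2}\le2 .
$$
Recovering $1_{J_j}$ requires $\hat o\ne0$. Splitting according to whether $\zeta_j>b$, and using the Cauchy–Schwarz inequality,
$$
\frac1n\sum_j\Pr\nolimits_{o=1_{J_j}}(\mathcal R)\le\Phi(a-b)+\mathbb E_0\big[\Xi\,\mathbb 1\{\hat o\ne0\}\big]\le\Phi(a-b)+\sqrt{2\Pr\nolimits_0(\hat o\ne0)} .
$$
The right side tends to $\Phi(u)$. ∎

## References

[1] A. Ebadat, G. Bottegal, D. Varagnolo, B. Wahlberg, and K. H. Johansson, "Regularized deconvolution-based approaches for estimating room occupancies," *IEEE Trans. Autom. Sci. Eng.*, 2015, doi: 10.1109/TASE.2015.2471305.

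[2] R. Tibshirani, M. Saunders, S. Rosset, J. Zhu, and K. Knight, "Sparsity and smoothness via the fused lasso," *J. Roy. Statist. Soc. B*, vol. 67, 2005.

[3] S. Sardy and H. Monajemi, "Threshold selection for total variation denoising," arXiv:1605.01438.

[4] C. R. Rojas and B. Wahlberg, "On change point detection using the fused lasso method," arXiv:1401.5408.

[5] K. Lin, J. Sharpnack, A. Rinaldo, and R. J. Tibshirani, "A sharp error analysis for the fused lasso, with application to approximate changepoint screening," in *Adv. Neural Inf. Process. Syst.*, 2017.

[6] T. Zhang and S. Chatterjee, "Element-wise estimation error of generalized fused lasso," arXiv:2203.04369.

[7] S. Chatterjee, "Minmax trend filtering: Generalizations of total variation denoising via a pointwise formula," arXiv:2410.03041.

[8] D. Ghoshal, S. Goswami, and S. Chatterjee, "Limit distribution theory for univariate total variation denoising," arXiv:2612.47023.

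[9] "A universal logistic limit and confidence intervals from total variation denoising," arXiv:2612.50448.

[10] A. Chambolle, "Total variation minimization and a class of binary MRF models," in *Proc. EMMCVPR*, 2005.

[11] D. L. Iglehart, "Extreme values in the GI/G/1 queue," *Ann. Math. Statist.*, vol. 43, 1972.

[12] R. Choksi and Y. van Gennip, "Deblurring of one dimensional bar codes via total variation energy minimisation," arXiv:0910.2494.

[13] A. Goldenshluger, A. Tsybakov, and A. Zeevi, "Optimal change-point estimation from indirect observations," arXiv:math/0407396.

[14] L. Boysen and A. Munk, "Jump estimation in inverse regression," arXiv:0803.2119.

[15] D. Siegmund and B. Yakir, "Tail probabilities for the null distribution of scanning statistics," *Bernoulli*, vol. 6, 2000.

[16] R. Arratia, L. Goldstein, and L. Gordon, "Two moments suffice for Poisson approximations: The Chen–Stein method," *Ann. Probab.*, vol. 17, 1989.

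[17] E. Arias-Castro, D. L. Donoho, and X. Huo, "Near-optimal detection of geometric objects by fast multiscale methods," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[18] Yu. I. Ingster and I. A. Suslina, *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. New York, NY, USA: Springer, 2003.

[19] Z. Šidák, "Rectangular confidence regions for the means of multivariate normal distributions," *J. Amer. Statist. Assoc.*, vol. 62, 1967.
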